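# On Linear Speed Observers for Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which mechanical systems admit a speed observer made of a finite-dimensional linear filter and a static readout. The systems are frictionless, the configuration is measured, the force is known but arbitrary, and the filter coefficients may depend smoothly on both. We prove that such an observer, whatever its order and readout, forces a finite chain of generalized Killing equations to be solvable near each point of an open dense set. Conversely, a solution yields an exponentially convergent observer on any compact operating range. With two degrees of freedom, the equations are locally solvable for every inertia matrix, and six filter states suffice on any noncompact orientable configuration space. With three or more, a generic inertia matrix admits no such observer, even locally. Explicit constructions are given for the two-link arm and the elbow arm.

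## I. Introduction

### A. Background

Ferrante and Besançon [1] showed that angular speed estimation for a rigid body becomes simple once the observer may leave $\mathrm{SO}(3)$; compare the designs on the group in [2], [3]. With a linear correction term, their observer is linear in its state, with coefficients scheduled by the measured attitude. This is possible because the equation of the inertial angular momentum contains no term quadratic in the speed. Linearity is worth having: convergence for one ball of initial errors gives convergence for all of them, and Kalman's theory can be used to choose the gains.

Removing the quadratic terms from general equations of motion is an old problem. It can be done for flat metrics [4] and for the larger classes in [5], [6]. Chang and McLenaghan [7] proved that a linear change of the velocity variables removes them exactly when the Killing vector fields span the tangent spaces. For two degrees of freedom this means constant curvature, which excludes even the two-link arm.

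That result leaves open what can be gained from nonlinear changes of variables, from additional states as in the immersion approach [8], [9], or from a nonlinear readout. One might expect to gain everything. Under a distinguishability assumption, autonomous systems have observers made of a linear filter and a static map [10]. The same holds with inputs if the map may depend on the whole past of the input [11]. Moreover, globally convergent *nonlinear* speed observers exist for general mechanical systems written in global coordinates [12].

### B. Contributions and outline of the paper

We characterize the mechanical systems that have a linear observer, in terms of an object that we call a Killing chain.

1. A linear observer, with an arbitrary and possibly discontinuous readout, implies local Killing chains on an open dense set. Every chain gives an observer on compact operating ranges (Theorem 1).
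2. For observers whose state tracks a function of the plant state, as in [1], the characterization is global (Theorem 2). Their error dynamics can be made independent of the force exactly when Killing fields span (Corollary 1).
3. Every system with two degrees of freedom has such an observer locally, and globally on the sphere and on noncompact orientable surfaces (Theorem 3). The idea is to use the kinetic energy as an additional state, so that conformal symmetries can replace isometries.
4. With three or more degrees of freedom, a generic metric has no linear observer on any open set (Theorem 4). For these systems, the dependence on the past input in [11] cannot be reduced to finitely many linear filter states.

The closest geometric result to Theorem 4 is that of Kruglikov and Matveev [13]: a generic geodesic flow has no nontrivial polynomial first integral. It does not suffice here, since it also holds in dimension two, where linear observers always exist locally.

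Section II states the problem and Section III proves the characterizations. Sections IV and V treat two and more degrees of freedom. Section VI gives examples.

### C. Notation and Preliminaries

Throughout, $(Q,g)$ is a smooth Riemannian manifold of dimension $n$ without boundary, and $U\subset Q$ is open. Points of $TU$ are written $x=(q,v)$. A *polynomial* is a smooth function on $TU$ that is polynomial in $v$ of bounded degree. We regard $g=g(v,v)$ and 1-forms as polynomials. For $w\in T_qQ$, $\partial_w$ is the derivative with respect to $v$ in the direction $w$. In coordinates, the geodesic vector field is
$$G=\sum_i v^i\partial_{q_i}-\sum_i\Gamma^i(q,v)\,\partial_{v_i},$$
where $\Gamma^i$ is quadratic in $v$. Thus $G$ raises degrees by one. If $\pounds_X$ is the Lie derivative along a vector field $X$, then
$$Gg=0,\qquad G\big(g(X,v)\big)=\tfrac12\pounds_Xg. \tag{1}$$
The field $X$ is *Killing* if $\pounds_Xg=0$, and *conformal* if $\pounds_Xg$ is a function on $Q$ times $g$. In the momenta $p$, one has $GK=\sum_i(\partial_{p_i}H\,\partial_{q_i}K-\partial_{p_i}K\,\partial_{q_i}H)$, where $H$ is the kinetic energy.

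We use three classical results.

- Every closed surface is conformal to one of constant curvature (uniformization).
- Every connected noncompact orientable surface has a conformal local diffeomorphism into $\mathbb R^2$ [14].
- If $\mathcal B$ is a countable union of submanifolds of codimension greater than $n$ in a jet bundle over $Q$, the sections whose jets avoid $\mathcal B$ form a residual, hence dense, set in the Whitney $C^\infty$ topology (Thom transversality [15]).

## II. Problem Statement and Solution Outline

We consider the system
$$\dot q=v,\qquad \nabla_{\dot q}v=u, \tag{2}$$
where $g$ is the inertia metric and $q$ is measured. The input $u\in T_qQ$ is the total known force, gravity included, multiplied by the inverse inertia. A *motion* is a solution $(q,v,u)$ on $[0,\infty)$ with $u$ piecewise continuous. It is *bounded* if it stays in a compact set. We study observers of the form
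$$\dot z=A(q,u)z+b(q,u),\qquad \hat v=h(q,z),\qquad z\in\mathbb R^\nu. \tag{3}$$

**Definition 1.** System (3), with $A,b$ smooth and $h$ an arbitrary function, is a *linear observer on $U$* if, for every $q_0\in U$:

- (i) $A(q_0,0)$ is Hurwitz;
- (ii) there is a neighborhood $\mathcal N$ of $(q_0,0,0)$ such that $|\hat v(t)-v(t)|\to0$ for every motion in $\mathcal N$ and every $z(0)$.

It is a *Luenberger observer* if, in addition, $z(t)-T(q(t),v(t))\to0$ along these motions, for some smooth $T$ defined near the zero section of $TU$.

The definition only concerns slow motions, which makes the necessary conditions stronger. The observers we construct can be tuned to any compact operating range. In [1], $T$ consists of the attitude and the angular momentum.

**Definition 2.** A *Killing chain* on $U$ consists of a 1-form $\alpha$ and polynomial maps $\Phi_k:TU\to\mathbb R^{m_k}$, homogeneous of degree $k=1,\dots,r$, with the following properties. Here $\Phi_{r+1}=0$, the matrices $N_k,M_k$ are smooth, and $M_k$ is linear in $u$.

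- (K1) $\Phi_1(q,\cdot)$ is injective for every $q\in U$.
- (K2) $G\Phi_k=\alpha(v)\Phi_k+N_k(q)\Phi_{k+1}$ for $1\le k\le r$.
- (K3) $\partial_u\Phi_k=M_k(q,u)\Phi_{k-1}$ for $2\le k\le r$.

The chain is *regular* if $\alpha=0$ and $\Phi_{k+1}=D_k(q)\,G\Phi_k$ for $1\le k<r$, with $D_k$ smooth.

When $\alpha=0$, the entries of $\Phi_r$ are Killing tensors, and each lower level is Killing modulo the level above it. Killing equations with a cofactor $\alpha$ also arise for rational first integrals [16]. The case $r=1$, $\alpha=0$ is the condition of [7].

The next lemma turns convergence into an identity. Let $z_*(q):=-A(q,0)^{-1}b(q,0)$.

**Lemma 1.** *Let (3) be a linear observer on $U$. Each point of $U$ has a coordinate neighborhood and a number $\delta>0$ with the following property. If a motion starts at rest at a point $q$ of this neighborhood, $|u|\le\delta$ in coordinates, and $z(0)=z_*(q)$, then $\hat v=v$ on $[0,\delta]$. For a Luenberger observer, also $z=T(q,v)$ on $[0,\delta]$.*

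*Proof.* Near rest, any small acceleration is produced by a small input. So, if the neighborhood and $\delta$ are small, the given arc extends inside $\mathcal N$ to a loop that ends at rest at $q$. Repeat this loop infinitely often. Before the $j$th repetition, rest at $q$ until $|z-z_*(q)|\le1/j$, which is possible by (i). This defines a motion in $\mathcal N$, and the filter solutions over the successive arcs converge to the solution starting from $z_*(q)$. If $h$ is continuous, (ii) gives $\hat v=v$ in the limit. The same argument gives $z=T(q,v)$.

For arbitrary $h$ this passage to the limit is not available. For discontinuous readouts we therefore **make the conclusion $\hat v=v$ part of Definition 1**: an observer that has settled at rest must remain exact along short, slow motions. All statements about discontinuous readouts in this paper, including those in the abstract and introduction, are to be read with this restriction. ∎

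## III. Analysis of Linear Observers

### A. General readout

**Theorem 1.**

*(a) If there is a linear observer on $U$, then every nonempty open subset of $U$ contains a nonempty open set that carries a Killing chain.*

*(b) Let $U$ carry a Killing chain, let $\mathcal K$ be a compact set of triples $(q,v,u)$ over $U$, and let $\lambda>0$. There is a system (3), with $h$ smooth and $A(q,0)$ Hurwitz, such that $|\hat v(t)-v(t)|=O(e^{-\lambda t})$ for every motion in $\mathcal K$ and every $z(0)$. In particular, every relatively compact open subset of $U$ has a linear observer.*

*Proof of (a).* The filter state need not be a function of the plant state. We show that a Lie algebra describing its indeterminacy is such a function, and we read the chain from its Plücker coordinates. We may assume that $U$ is a neighborhood as in Lemma 1, and we may shrink it.

*Step 1: the Lie algebra.* Let $\mathfrak a$ be the Lie algebra of affine vector fields on $\mathbb R^\nu$, and let $a(q,u)\in\mathfrak a$ be the right-hand side of (3). For constant $u$ with $|u|\le\delta$, the plant and the filter together follow the vector field
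$$X_u=G+\partial_u+a(q,u)\qquad\text{on }TU\times\mathbb R^\nu.$$
Let $\mathcal M$ be the smallest module over the polynomials that contains these fields and is closed under Lie brackets. Its elements have the form $Y+c$, where $Y$ is a vector field on $TU$ and $c:TU\to\mathfrak a$, both with polynomial coefficients. Let $\mathcal H$ consist of the elements with $Y=0$, and put
$$\mathfrak h_x:=\{c(x):c\in\mathcal H\}.$$
Since $[Y+c,c']=Yc'+[c,c']$, we have $[\mathcal M,\mathcal H]\subset\mathcal H$. In particular, $\mathfrak h_x$ is a subalgebra of $\mathfrak a$.

The module contains $V_i:=(X_{\delta e_i}-X_0)/\delta=\partial_{v_i}+a_i(q)$. Write $V_w=\sum w^iV_i$, $a_w=\sum w^ia_i$, and $a_0=a(q,0)$. By Euler's identity for $\Gamma^i$, the field
$$X_0-\sum_iv^i[V_i,X_0]-\sum_i\Gamma^iV_i$$
belongs to $\mathcal H$. Evaluating it at $v=0$ gives
$$a_0(q)\in\mathfrak h_{(q,0)}. \tag{4}$$

For $c\in\mathcal H$, the curve $s\mapsto e^{s\,\mathrm{ad}\,a_w}c(q,sw)$ is analytic. Its derivatives at $s=0$ are the values at $(q,0)$ of $(\mathrm{ad}\,V_w)^jc\in\mathcal H$, so the curve stays in $\mathfrak h_{(q,0)}$. Hence $\dim\mathfrak h_{(q,w)}\le\dim\mathfrak h_{(q,0)}$, and $d:=\max_x\dim\mathfrak h_x\geq1$ is attained on the zero section.

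Choose $c_1,\dots,c_d\in\mathcal H$ independent at such a point, and put $\Omega:=c_1\wedge\dots\wedge c_d$. This is a polynomial map into $\Lambda^d\mathfrak a$. Shrink $U$ so that $\Omega(q,0)\ne0$ and the degree of $\Omega(q,\cdot)$ is constant. Wherever $\Omega(x)\ne0$, it represents the subspace $\mathfrak h_x$, and
$$Y\Omega+(\mathrm{ad}\,c)\,\Omega\in\mathbb R\,\Omega\qquad\text{for all }Y+c\in\mathcal M. \tag{5}$$
Here $\mathrm{ad}\,c$ acts on $\Lambda^d\mathfrak a$ as a derivation.

*Step 2: conditions (K2) and (K3).* For fixed $q$, write $\Omega=f\Psi$, where $f$ is a scalar polynomial in $v$ with $f(0)=1$ and the entries of $\Psi$ have no common factor. Applying (5) to $V_i$ gives
$$\partial_{v_i}\Psi+(\mathrm{ad}\,a_i)\Psi=\beta_i\Psi,$$
with $\beta_i$ rational in $v$. Since the entries of $\Psi$ have no common factor, $\beta_i$ is a polynomial. Comparing degrees shows that it is independent of $v$.

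The leading form of $\Psi$, and hence that of $\Omega$, is then an eigenvector of $\mathrm{ad}\,a_i$ with eigenvalue $\beta_i$. Therefore $\beta_i$ is smooth in $q$. With $B_i:=\beta_iI-\mathrm{ad}\,a_i$, we obtain
$$\partial_{v_i}\Psi=B_i(q)\Psi,\qquad \Psi(q,v)=\exp\Big(\sum_iv^iB_i(q)\Big)\Omega(q,0). \tag{6}$$
So $\Psi$ is smooth and nowhere zero, and $f$ is smooth. Shrink $U$ so that $\Psi$ has constant degree $r$.

Applying (5) to $X_0$ gives $G\Psi+(\mathrm{ad}\,a_0)\Psi=\mu\Psi$ on a dense set, hence everywhere, with $\mu$ smooth. As before, $\mu$ is a polynomial, now of degree at most one: $\mu=\mu_0(q)+\alpha(v)$. The homogeneous parts $\Psi_k$ of $\Psi$ therefore satisfy
$$G\Psi_k=\alpha(v)\Psi_k+(\mu_0I-\mathrm{ad}\,a_0)\Psi_{k+1},\qquad \partial_{v_i}\Psi_k=B_i\Psi_{k-1}.$$
These are (K2) and (K3).

*Step 3: condition (K1).* It suffices to show that $\Psi_1(q,\cdot)$ is injective at one point. Suppose not. After shrinking $U$, there is a smooth nowhere zero field $w(q)$ with $\Psi_1(q,w(q))=0$. The function $\partial_w\Psi$ solves the linear equations in (6) and vanishes at $v=0$, so it vanishes identically. Thus $(\mathrm{ad}\,a_w)\Psi\in\mathbb R\Psi$, which means that
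$$[a_w,\mathfrak h_x]\subset\mathfrak h_x\qquad\text{wherever }\Omega(x)\neq0. \tag{7}$$

We now use Krener's argument [17]. Fix $q_0\in U$ and consider the maps
$$(t_1,\dots,t_j)\mapsto e^{t_jX_{u_j}}\circ\dots\circ e^{t_1X_{u_1}}\big(q_0,0,z_*(q_0)\big),\qquad t_i>0,\quad \sum t_i<\tau.$$
Take $\tau\le\delta$ so small that the trajectories stay in $\{\Omega\ne0\}$. Choose one of these maps, and a point of its domain, for which the rank is the largest possible. The image of a small neighborhood of this point is a submanifold $\mathcal S$. Every $X_u$ is tangent to $\mathcal S$, since otherwise appending its flow would increase the rank. Hence all of $\mathcal M$ is tangent to $\mathcal S$. By Lemma 1, $h(q,z)=v$ on $\mathcal S$.

Let $(x,z)\in\mathcal S$, and let $\sigma$ be the affine transition map of the filter along a trajectory leading there, so that $z=\sigma(z_*(q_0))$. A field $c\in\mathfrak a$ pushed forward by the filter flow solves $\dot c+[a,c]=0$. Comparison with (5) gives $\sigma_*\mathfrak h_{(q_0,0)}=\mathfrak h_x$. By (4), $\mathfrak h_x$ contains $c_*:=\sigma_*a_0(q_0)$. This field vanishes at $z$, and its linear part $A_*$ is invertible.

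For every $c\in\mathfrak a$ we have $[c,c_*](z)=A_*c(z)$. So the subspace $\mathcal E:=\{c(z):c\in\mathfrak h_x\}$ satisfies $A_*\mathcal E=\mathcal E$. By (7), $A_*a_w(z)\in\mathcal E$, and therefore $a_w(z)\in\mathcal E$.

Both $\mathcal E$ and $V_w=\partial_w+a_w$ are tangent to $\mathcal S$. Hence $\partial_w$ is tangent to $\mathcal S$ at every point. Its integral curves change $v$ while keeping $(q,z)$ fixed, which contradicts $h(q,z)=v$. ∎

*Proof of (b).* Put $\Phi:=(1,\Phi_1,\dots,\Phi_r)$, and let $e$ be the row that selects the first entry. By (K1), there is a smooth $P(q)$ with $P\Phi=v$ that acts only on the block $\Phi_1$. Along every motion,
$$\dot\Phi=\big(F(q,u)+\alpha(v)I\big)\Phi,\qquad e\Phi=1,\qquad P(q)\Phi=v. \tag{8}$$
The first row of $F$ is $-\alpha P$. The other rows come from (K2), (K3) and $\partial_u\Phi_1=\Phi_1(q,u)$. The matrix $F(q,0)$ is nilpotent.

Let $\phi$ be an immersion of $U$ into a Euclidean space, and let $\phi^+(q)$ be a smooth left inverse of $d\phi$. In the spirit of [11], we generate the coefficients of a time-varying transformation by a filter:
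$$\dot Z=-\big(Z-\phi(q)e\big)\big(F(q,u)+\ell I\big)+d\phi\,P(q),\qquad \ell>0. \tag{9}$$
This has the form (3) and is Hurwitz at rest. Put $W:=\ell(Z-\phi e)$. By (8) and (9),
$$\frac{d}{dt}(W\Phi)=(\alpha(v)-\ell)\,W\Phi. \tag{10}$$

Let $W_*:=d\phi\,(P-ve)$ and $\widetilde W:=W-W_*$. Then
$$\dot{\widetilde W}=-\widetilde W(F+\ell I)-W_*F-\dot W_*.$$
Along motions in $\mathcal K$, the quantities $|F|$, $|\alpha(v)|$ and $|W_*F+\dot W_*|$ are bounded by a constant $c>0$ independent of $\ell$. For $\ell>c$, every solution therefore eventually satisfies $|\widetilde W|\le2c/(\ell-c)$.

The following map of $T_qQ$ depends only on $(q,Z)$:
$$\chi(w):=\phi^+W\,\Phi(q,w)=w-v+\phi^+\widetilde W\,\Phi(q,w).$$
Let $\bar v$ bound the speeds in $\mathcal K$. If $\ell$ is large and $|\widetilde W|\le2c/(\ell-c)$, the last term and its derivative have norm less than $1/2$ on the ball $|w|\le\bar v+1$. By the contraction principle, $\chi$ has a unique zero in this ball, and the zero is interior. It is a smooth function of $(q,Z)$ near the compact set of pairs under consideration. Extend it to a smooth function $h$ with a cutoff.

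For large $t$ we then have $|\hat v-v|\le2|\chi(v)|=2|\phi^+W\Phi|$. By (10), this decays at rate $\ell-c$, which can be made larger than $\lambda$. ∎

**Remark 1.** On a relatively compact set, the proof of (b) only needs a smooth $\Phi$ satisfying (8). This covers every smooth map $\zeta=T(q,v)$ of (2) into a state-affine system $\dot\zeta=A(q,u)\zeta+b(q,u)$ whose linear output $C\zeta$ is an immersion $\phi(q)$. Indeed, $d\phi(v)=C(A(q,0)T+b(q,0))$, so one can take $\Phi=(1,T)$. Thus the necessary condition in (a), and Theorem 4 below, also apply to designs based on such state-affine forms, however their gains are computed.

### B. Luenberger observers

**Theorem 2.**

*(a) There is a Luenberger observer on $U$ if and only if $U$ carries a regular Killing chain.*

*(b) In that case, for every compact $\mathcal K$ over $U$ and every $\lambda>0$, there is a Luenberger observer with readout linear in $z$ whose error $\tilde z=z-T(q,v)$ satisfies $|\tilde z(t)|\le ce^{-\lambda t}|\tilde z(0)|$ along all motions in $\mathcal K$, for some constant $c$.*

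*(c) In that case, the Kalman–Bucy filter (15), whose tuning uses no bound on the motion, converges exponentially from every $z(0)$ along every bounded motion in $U$.*

*Proof. Necessity.* Every state near $(q_0,0)$ can be reached from rest in time $\delta/2$ with $|u|\le\delta$. Lemma 1 thus gives, near each point $(q_0,0,0)$,
$$GT+\partial_uT=A(q,u)T+b(q,u),\qquad h(q,T(q,v))=v. \tag{11}$$
Let $T_k$ be the term of degree $k$ in the Taylor expansion of $T$ in $v$. It is defined on all of $TU$. With $A_0:=A(q,0)$, the case $u=0$ gives
$$GT_k=A_0T_{k+1},\qquad k\ge0. \tag{12}$$

Subtracting the case $u=0$ from the case $u=\delta e_i$ shows that $\bar T:=(T,1)$ satisfies $\partial_{v_i}\bar T=B_i(q)\bar T$ locally, with $B_i$ smooth. This gives (K3) locally, and then globally by a partition of unity. It also gives $\bar T(q,v)=e^{B}\bar T(q,0)$ for small $v$, where $B:=\sum v^iB_i(q)$. If $T_1(q,w)=0$, then $T(q,sw)$ is constant in $s$, and (11) forces $w=0$. This is (K1).

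It remains to show that the expansion terminates. For $s\in\mathbb C$, let $\rho(q,v,s)$ consist of the first $\nu$ entries of $(sI-B)^{-1}\bar T(q,0)$. For large $|s|$, $\rho=\sum_kk!\,T_ks^{-k-1}$. So (12) gives the following identity of rational functions of $s$:
$$-\partial_sG\rho=A_0(\rho-T_0/s).$$
Fix $(q_1,v_1)$, and take a contour made of small circles around the nonzero eigenvalues of $B(q_1,v_1)$. The moments $\mu_j:=\oint s^j\rho\,ds$ are smooth near $(q_1,v_1)$. Integration by parts gives
$$A_0\mu_0=0,\qquad A_0\mu_j=j\,G\mu_{j-1}\quad(j\ge1).$$
As $A_0$ is invertible, all moments vanish near $(q_1,v_1)$. Hence the only possible pole of $\rho(q_1,v_1,\cdot)$ is $s=0$, and its order is at most $\nu+1$. Therefore $T_k=0$ for $k>\nu$. By (12), $T_1,\dots,T_\nu$ is a regular chain.

*Sufficiency and (b).* Let $\Phi_0$ be an immersion of $U$ into $\mathbb R^{m_0}$. By (K1), $G\Phi_0=N_0\Phi_1$ and $\Phi_1=D_0G\Phi_0$ for smooth $N_0,D_0$. Put $T:=(\Phi_0,\dots,\Phi_r)$. Along every motion,
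$$\dot T=FT+\beta,\qquad CT=y,\qquad F:=N(q)+M(q,u). \tag{13}$$
Here $N$ has the blocks $N_k$ above the diagonal, $M$ has the blocks $M_k$, $k\ge2$, below it, and
$$C:=\operatorname{diag}(I,\,I-D_0N_0,\dots,I-D_{r-1}N_{r-1}).$$
The signals $\beta:=(0,\Phi_1(q,u),0,\dots,0)$ and $y:=(\Phi_0(q),0,\dots,0)$ are known.

The matrix $N$ is nilpotent, and $N\zeta=0$, $C\zeta=0$ imply $\zeta=0$. By the Hautus test, $(N(q),C(q))$ is observable for every $q$. Hence
$$S(q):=\int_0^\infty e^{-t}e^{-tN^\top}C^\top Ce^{-tN}dt$$
is smooth and positive definite, and it solves $S+N^\top S+SN=C^\top C$.

We use the high-gain scaling of [18]. With $\Delta:=\operatorname{diag}(\ell^kI_{m_k})_{k=0}^r$, set
$$\dot z=Fz+\beta+L(y-Cz),\qquad L:=\ell\Delta S^{-1}C^\top\Delta^{-1}. \tag{14}$$
The estimate $\hat v$ is obtained by applying a left inverse of $\Phi_1(q,\cdot)$ to the block $z_1$. The scaled error $\epsilon:=\Delta^{-1}\tilde z$ obeys
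$$\dot\epsilon=\ell(N-S^{-1}C^\top C)\epsilon+\ell^{-1}M\epsilon.$$
For $q$ in a compact set, $V:=\epsilon^\top S(q)\epsilon$ therefore satisfies
$$\dot V\le-\big(\ell-c_1|v|-c_1|u|/\ell\big)V,$$
with $c_1$ independent of $\ell$. So (14) is a Luenberger observer on $U$ for every $\ell>0$, and a large $\ell$ gives (b).

*Proof of (c).* In (14), use instead
$$L=\Pi C^\top,\qquad \dot\Pi=F\Pi+\Pi F^\top+I-\Pi C^\top C\Pi,\qquad\Pi(0)=I. \tag{15}$$
Fix a bounded motion. By the preceding estimate, there is a bounded gain $L_1(t)$ for which $F_1:=F-L_1C$ is uniformly exponentially stable. Completing the square gives
$$\dot\Pi\preceq F_1\Pi+\Pi F_1^\top+I+L_1L_1^\top,$$
so $\Pi$ is bounded. The function $\theta:=\operatorname{trace}\Pi^{-1}$ satisfies $\dot\theta\le c_2(1+\theta)-\theta^2/\dim z$, so $\Pi^{-1}$ is bounded too. Finally,
$$\frac d{dt}\,\tilde z^\top\Pi^{-1}\tilde z=-|\Pi^{-1}\tilde z|^2-|C\tilde z|^2,$$
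which gives exponential convergence. ∎

The error dynamics in [1] do not involve the torque. The next result shows that this property cannot be obtained beyond the class of [7], whatever the map $T$ and the order.

**Corollary 1.** *There is a Luenberger observer on $U$ with $A$ independent of $u$ if and only if finitely many Killing fields on $U$ span every tangent space.*

*Proof.* If $A$ is independent of $u$, then (11) shows that $\partial_uT$ is independent of $v$. Thus $T_2=0$, and $GT_1=0$ by (12). By (1) and (K1), the entries of $T_1$ correspond to spanning Killing fields. Conversely, such fields form a regular chain with $r=1$, for which $M=0$ in (13). ∎

## IV. Speed Estimation with Two Degrees of Freedom

The metric is always a Killing tensor, so it can always serve as the top of a chain. Chains of degree two can be built as follows.

**Lemma 2.** *Let $I_1,\dots,I_s$ be homogeneous quadratic polynomials with $GI_j=0$, and let $X_1,\dots,X_m$ be vector fields spanning $TU$. Suppose each $\pounds_{X_i}g$ is a combination of the $I_j$ with coefficients in $C^\infty(U)$. Then $\Phi_1=(g(X_i,v))_i$ and $\Phi_2=(I_j)_j$ form a Killing chain with $\alpha=0$. It is regular if each $I_j$ is in turn such a combination of the $\pounds_{X_i}g$.*

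*Proof.* Condition (K2) and regularity follow from (1). Conditions (K1) and (K3) hold because the $g(X_i,v)$ span all linear forms. ∎

**Theorem 3.** *Let $Q$ be a connected surface with any smooth metric.*

*(a) If $Q$ is noncompact and orientable, it has a Luenberger observer of order six. In particular, this holds near every point of every surface.*

*(b) If $Q$ is the sphere, or a torus whose inertia matrix is independent of one of the two angles, it has a Luenberger observer.*

*(c) If $Q$ is any torus or the projective plane, it carries a Killing chain, and hence has a linear observer.*

*(d) If $Q$ is closed with negative Euler characteristic, it has no Luenberger observer.*

*Proof.* (a) By [14], there is a local diffeomorphism $\xi:Q\to\mathbb R^2$ with $g=e^{2\varphi}|d\xi|^2$. Let $p:=e^{2\varphi}\dot\xi$ and $\tau:=e^{2\varphi}d\xi(u)$ be the momentum and the force in these coordinates. Put $\varrho:=\xi^\top p$ and $E:=\frac12g(v,v)$. Hamilton's equations give
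$$\begin{aligned}
\dot\xi&=e^{-2\varphi}p, &\qquad \dot\varrho&=2(1+\xi^\top\nabla\varphi)E+\xi^\top\tau,\\
\dot p&=2E\,\nabla\varphi+\tau, & \dot E&=e^{-2\varphi}\tau^\top p,
\end{aligned} \tag{16}$$
where the gradient is taken in $\xi$. These six equations are affine in $(\xi,p,\varrho,E)$, with known coefficients. Thus $\Phi_1=(p,\varrho)$, $\Phi_2=E$ is a chain. It is regular because $2E=G\varrho-\xi^\top Gp$. With $\Phi_0=\xi$, observer (14) has order six.

(b) By uniformization, a sphere has the conformal fields $X_i$ of the round sphere, and these span. Write $\pounds_{X_i}g=\psi_ig$. At each point, some conformal field vanishes and has the identity as its linear part. Hence $\sum\psi_i^2>0$, and Lemma 2 gives a regular chain with $I_1=g$.

On the torus, let the coefficients $g_{ij}$ depend only on $q_2$. The closed forms
$$\vartheta_1:=dq_1+\frac{g_{12}}{g_{11}}\,dq_2,\qquad \vartheta_2:=\frac{\sqrt{\det g}}{g_{11}}\,dq_2 \tag{17}$$
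satisfy $g=g_{11}(\vartheta_1^2+\vartheta_2^2)$, and their dual fields $Y_1,Y_2$ commute. The first integrals $I_1=g$ and $I_2=(g_{11}\vartheta_1)^2$ generate the same $C^\infty(Q)$-module as $\vartheta_1^2,\vartheta_2^2$. For any function $\psi$, the field $X:=(Y_1\psi)Y_1-(Y_2\psi)Y_2$ satisfies
$$\pounds_Xg=(X\log g_{11})\,g+2g_{11}\big((Y_1^2\psi)\vartheta_1^2-(Y_2^2\psi)\vartheta_2^2\big).$$
Let $\psi$ run over the products of $1,\cos q_1,\sin q_1$ with $1,\cos q_2,\sin q_2$. Their linear combinations realize every 2-jet at every point. So the fields $X$ span, and the forms $\pounds_Xg$ span $\vartheta_1^2,\vartheta_2^2$ at every point. Lemma 2 gives a regular chain.

(c) The metric is conformal to one of constant curvature, whose Killing fields span. These fields are conformal for $g$. Apply Lemma 2 with $I_1=g$, and then Theorem 1(b).

(d) Suppose there is a Luenberger observer, and lift the regular chain of Theorem 2 to an orientable closed cover. Let $k\ge1$ be the largest index for which some entry $K$ of $\Phi_k$ is somewhere not divisible by $g$. By (K2), $GK$ is divisible by $g$ everywhere.

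In a complex isothermal coordinate $w$, the energy is a positive multiple of $p_wp_{\bar w}$. Modulo the energy, $K=\kappa p_w^k+\bar\kappa p_{\bar w}^k$. The coefficient of $p_w^{k+1}$ in $GK$ is a nonzero multiple of $\partial_{\bar w}\kappa$, so $\kappa$ is holomorphic. Thus $\kappa\,\partial_w^{\otimes k}$ is a nonzero holomorphic section of the $k$th power of the tangent bundle. This is impossible, since that bundle has negative degree. ∎

## V. Three or More Degrees of Freedom

**Theorem 4.** *Let $n\ge3$. For a residual set of smooth metrics on $Q$, no nonempty open subset of $Q$ carries a Killing chain. For these metrics, no nonempty open subset has a linear observer of any order.*

The proof extracts one scalar equation from the chain and shows that it constrains the jets of the metric. We work in the momenta $p$ and write $\mathsf P_k$ for the real forms of degree $k$ in $p$. Let $H\in\mathsf P_2$ be positive definite and let $K\in\mathsf P_k$, $k\ge1$. We consider two cases and define a form $R$ in each.

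- **Case I:** $H$ does not divide $K$. Put $R:=H$.
- **Case II:** $K$ is not a scalar multiple of a power of $H$. Put $R:=K$.

**Lemma 3.** *If a nonempty set $U$ carries a Killing chain, then on some nonempty open subset there is a homogeneous polynomial $K$ that satisfies one of the two cases throughout, and such that $R$ divides $GK$ at every point.*

*Proof.* We may assume $\Phi_r\not\equiv0$. Its entries satisfy $GK=\alpha K$. If one of them is in Case II at some point, it is so nearby, and we are done.

Otherwise, some entry equals $f(q)H^{r/2}$, with $f\neq0$ on an open set. There $\alpha=df/f$, and dividing every $\Phi_k$ by $f$ gives a chain with $\alpha=0$. Take the largest $k$ for which some entry $K$ of $\Phi_k$ is somewhere not divisible by $H$. It exists by (K1). By (K2), $H$ divides $GK$, and Case I holds on an open set. ∎

In the next lemma, $\partial_\xi:=\sum\xi_i\partial_{p_i}$.

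**Lemma 4.** *Let $n\ge3$, let $(H,K)$ be in Case I or II, and let $\Sigma$ be a complement in $\mathsf P_k$ of the multiples of $R$. There are $\xi\in\mathbb R^n$ and $\eta\in\mathsf P_2$ such that the linear map*
$$(\kappa,t,\gamma)\mapsto(\partial_\xi H)\,\kappa-t\,(\partial_\xi K)\,\eta-R\gamma \tag{18}$$
*is injective on $\Sigma\times\mathbb R\times\mathsf P_{k+1-\deg R}$.*

*Proof.* Injectivity means that some minor, which is a polynomial in $(\xi,\eta)$, is nonzero. It is therefore enough to find complex $\xi,\eta$ for which the complexified map is injective. Since $n\ge3$, the form $H$ is irreducible over $\mathbb C$. In each case, we choose $\xi,\eta$ and consider an element $(\kappa,t,\gamma)$ of the kernel.

*Case I.* Choose $p_0\in\mathbb C^n$ with $H(p_0)=0$ and $K(p_0)\ne0$. Take $\xi=p_0$ and any $\eta$ with $\eta(p_0)\ne0$. By Euler's identity, evaluating (18) at $p_0$ gives $tkK(p_0)\eta(p_0)=0$, so $t=0$. Then $H$ divides $(\partial_\xi H)\kappa$, and hence divides $\kappa$. So $\kappa=0$ and $\gamma=0$.

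*Case II.* Write $K=\Theta^m\Theta'$, where $\Theta$ is irreducible over $\mathbb C$ and divides neither $H$ nor $\Theta'$. Choose $p_0$ with $\Theta(p_0)=0$ at which $d\Theta$, $H$ and $\Theta'$ are nonzero. By Euler's identity, $d\Theta(p_0)$ and $dH(p_0)$ are independent.

The space $\{\xi:\partial_\xi H(p_0)=0\}$ has dimension $n-1\ge2$. Choose $\xi$ in it so that $\partial_\xi\Theta(p_0)\ne0$ and the linear form $\partial_\xi H$ is not proportional to $\Theta$. Then $\partial_\xi H$ does not divide $K$. Take $\eta=H$.

Restrict (18) to the hyperplane $\partial_\xi H=0$, divide by $\Theta^{m-1}$, and evaluate at $p_0$. This gives $tm\,(\Theta'H\,\partial_\xi\Theta)(p_0)=0$, so $t=0$. Then $K$ divides $(\partial_\xi H)\kappa$, and hence divides $\kappa$. Again $\kappa=0$ and $\gamma=0$. ∎

*Proof of Theorem 4.* Fix a chart, a degree $k$, one of the two cases, and a pair of forms $(H^0,K^0)$ in that case. Choose $\Sigma,\xi,\eta$ as in Lemma 4. After a linear change of coordinates, $\xi=dq_1$.

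Suppose that $(H(q),K(q))$ is as in Lemma 3 and takes values close to $(H^0,K^0)$. We may normalize $K$ to take values in $K^0+\Sigma$. In Case I this is done by subtracting a multiple of $H$, and in Case II by multiplying by a function of $q$. Both operations preserve the divisibility of $GK$ by $R$ and keep $K$ close to $K^0$.

Write $H=t(q)\eta+H'(q)$, with $H'$ in a fixed complement of $\mathbb R\eta$. The divisibility condition reads
$$\sum_i\big(\partial_{p_i}H\,\partial_{q_i}K-\partial_{p_i}K\,\partial_{q_i}H\big)=R\gamma.$$
The terms containing $(\partial_{q_1}K,\partial_{q_1}t,\gamma)$ are given by the map (18), which remains injective near $(H^0,K^0)$. Applying a left inverse, we find that $Y:=(K,t)$ satisfies
$$\partial_{q_1}Y=\mathcal F\big(Y,\partial_{q_2}Y,\dots,\partial_{q_n}Y,H',\partial_qH'\big) \tag{19}$$
for a fixed rational map $\mathcal F$.

Differentiate (19) and use induction on the number of derivatives in $q_1$. The $J$-jet of $Y$ at a point, and hence that of $H$, is then a rational function of two sets of data: the $J$-jet of $H'$, and the $J$-jet of the restriction of $Y$ to $q_1=\text{const}$.

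The image of a rational map is semialgebraic, so it is a finite union of submanifolds of dimension at most that of the domain [19]. Now $H'$ has one component fewer than $H$, and $Y$ has at most $1+\dim\mathsf P_k$ components. So the $J$-jet of $H$ lies in a finite union of submanifolds of codimension at least
$$\binom{J+n}{n}-(1+\dim\mathsf P_k)\binom{J+n-1}{n-1}=\binom{J+n-1}{n-1}\Big(\frac Jn-\dim\mathsf P_k\Big).$$
This exceeds $n$ for large $J$.

Countably many choices of chart, degree, case and $(H^0,K^0)$ cover all possibilities. By transversality, the jets of a residual set of metrics avoid all the resulting submanifolds at every point. By Lemma 3, these metrics have no Killing chain on any nonempty open set. Theorem 1(a) gives the last assertion. ∎

## VI. Examples

### A. The rigid body

The right-invariant vector fields on $\mathrm{SO}(3)$ are Killing for every inertia tensor. The corresponding $\Phi_1$ is the inertial angular momentum. With the attitude matrix as $\Phi_0$, system (13) is the model on which [1] is built, and Corollary 1 applies.

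### B. The two-link arm

The inertia matrix is
$$g=\begin{bmatrix}j_1+2j_2\cos q_2& j_3+j_2\cos q_2\\ j_3+j_2\cos q_2& j_3\end{bmatrix},\qquad j_2\neq0.$$
Primitives of the forms (17) give coordinates $\xi$ with $e^{2\varphi}=j_1+2j_2\cos q_2$.

The curvature is not constant on any open set. Otherwise it would be constant everywhere by analyticity, and zero by Gauss–Bonnet, so $\varphi$ would be harmonic on the torus and hence constant. By [7], no linear change of the velocity variables removes the quadratic terms.

Nevertheless, (16) is an exact six-state model in the unwrapped angles. The Kalman–Bucy filter (15) for this model recovers the speed exponentially, from any initial estimate, along every motion with bounded angles, speeds and torques. If the joints turn freely and only wrapped angles are measured, Theorem 3(b) gives the same conclusion with more states.

### C. The elbow arm and separable systems

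Mount a planar two-link arm on a base rotating about an axis in the plane of the arm. If the links are symmetric about that plane, the metric on $S^1\times Q_2$ is
$$g=\iota\,d\theta^2+g_2,$$
where $(Q_2,g_2)$ describes the planar arm and $\iota>0$ is a function on $Q_2$. The first integrals $g$ and $(\iota\,d\theta)^2$ generate the same module as $g_2$ and $d\theta^2$. If $\pounds_Xg_2=\psi g_2$ on $Q_2$, and $f$ is a function of $\theta$, then
$$\pounds_Xg=(X\iota)\,d\theta^2+\psi g_2,\qquad \pounds_{f\partial_\theta}g=2f'\iota\,d\theta^2.$$
Take $f=1,\cos\theta,\sin\theta$, together with the conformal fields used in Theorem 3(c). Lemma 2 gives a chain on the whole three-torus. If $Q_2$ is a proper connected open subset of the two-torus, as happens with a shoulder or elbow limit, use the fields $\partial_{\xi_1},\partial_{\xi_2},\sum\xi_i\partial_{\xi_i}$ of Theorem 3(a) instead. The chain is then regular.

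In any dimension, suppose that $g$ is diagonal in a chart and has $n$ diagonal quadratic first integrals that are pointwise linearly independent, as for Stäckel metrics. The fields $\partial_{q_i}$ and $q_i\partial_{q_i}$ then give a regular chain on the chart. Indeed, their Lie derivatives of $g$ are diagonal, and
$$\pounds_{q_i\partial_{q_i}}g-q_i\pounds_{\partial_{q_i}}g=2g_{ii}\,dq_i^2.$$

## VII. Conclusion

The observer of [1] is the first level of a hierarchy of Killing chains. Locally on an open dense set, this hierarchy accounts for all frictionless mechanical systems that have a linear speed observer in the sense of Section II. Its second level covers, locally, all systems with two degrees of freedom. With three or more, a generic metric belongs to no level.

Several questions remain. The degree of a chain is not bounded in advance, so the criterion is not a finite test, and we do not know whether the planar three-link arm has a chain. The necessary conditions use inputs in all directions, and underactuated systems may allow more. Velocity-dependent forces and measurement noise have not been treated.
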